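# Tower-of-Exponentials Lifetime of Leaky Bluffing with Application to Asymptotic Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasahara and Sandberg showed that a defender who is unaware of a vulnerability can be protected by a bluff, provided that the system's behavior carries no information about her awareness. This paper determines how much of that protection survives when reactions leak information. We consider finite plants with positive transition probabilities and no stealthy attack. An unaware defender operates nominally. An aware one may randomize, and can push the attacker's long-run utility below its nominal level. A single defense must keep the attacker's average gain below a small tolerance at every horizon $T$ between $n$ and $N$, with at most $T^\gamma$ expected false reactions for a fixed $\gamma<1$. We prove that, for large $n$, either no such defense exists, or $N$ can be infinite, or the largest $N$ is a $k$-fold iterated exponential of $\Theta(n)$. A sequence of linear programs determines the height $k$ exactly from the attacker's initial belief. In a two-state example, $k=\lfloor\log_2(1/\beta)\rfloor$ however weak the leak is, where $\beta\le1/2$ is the probability that the attacker assigns to unawareness. As an application, we consider games in which attackers are a priori unlikely and unprovoked reactions are costly to both players. There, an asymptotically benign equilibrium exists if and only if the non-leaking reactions suffice for deterrence.

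**Index Terms.** Bayesian methods, cyber deception, fundamental limits, game theory, stochastic systems.

## I. Introduction

No operator of a control system knows all of its vulnerabilities. An intruder, in turn, rarely knows which of them the operator has found, and his uncertainty is a defensive resource. Sasahara and Sandberg made this precise in a stochastic signaling game [1, Theorem 4]. Under their assumptions, an attacker who is sufficiently confident that the defender is aware of the exploited vulnerability eventually withdraws in every equilibrium, even when she is unaware.

That theorem requires *passive* bluffing: the state must carry no information about the defender's awareness. Most physical countermeasures, such as closing a valve or switching controllers, violate this requirement. The attacker can then provoke the defender and watch for a response. A simulation in [1] shows a leaky bluff failing. We ask the corresponding quantitative question: *How long can the best possible bluff last when its reactions leak?*

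We measure duration by the range of attacker horizons that one defense can deter while rarely reacting to a benign system. The plant is a finite Markov decision process (MDP) with positive transition probabilities and no stealthy attack. The unaware defender operates nominally, and the aware defender can make detection costly.

We find that *a finite, nonzero lifetime is a tower of exponentials, whose height is set by the attacker's initial belief.* Let $z$ be the attacker's odds that the defender is aware. We give explicit thresholds $z_1\le z_2\le\cdots\to z_\infty$. For $z_k\le z<z_{k+1}$, a defense that starts to deter at horizon $n$ can continue up to horizon

$$\underbrace{\exp(\exp(\cdots\exp}_{k}(\Theta(n))\cdots)),$$

and no defense can continue longer. The construction has the aware defender secretly choose how many provocations to endure before revealing herself. The impossibility proof is a probing attack that works against every history-dependent randomized defense.

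The limit $z_\infty$ depends only on the reactions that do not leak. For a class of utilities containing the example in [1, Appendix A], we show that $z_\infty$ is the exact threshold for the existence of an asymptotically benign equilibrium. Thus passivity cannot be relaxed over an infinite horizon, although it can be relaxed over an enormous finite range.

### Related Work

The closest work is [1] and its precursor [2], which give sufficient conditions for security when the defender's information is concealed. Leaky deception in a one-shot signaling game is studied in [3]. In [4], an agent experiments to learn a monitor's uncertain detection ability.

Several of our tools are classical. Nonrevealing strategies and belief-splitting lotteries are due to Aumann and Maschler [5], and our first threshold $z_1$, which concerns a single horizon, is an analogue of their concavification formula. Statistical reviews followed by finite punishments come from Radner [6]. The exponential relation between detection delay and false-alarm time is familiar from change detection [7]. We bound leakage by the relative-entropy argument of Gossner [8]. The disappearance of reputations under noisy monitoring [9] is a qualitative relative of our impossibility result.

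To our knowledge, the hierarchy $z_2,z_3,\ldots$, the matching iterated-exponential bounds, and the equilibrium criterion are new.

### Organization and Preliminaries

Section II formulates the problem, and Section III determines the lifetime. Section IV applies the result to equilibria. Section V evaluates an example, and Section VI concludes. All proofs are in the appendix.

We write $y^+=\max\{y,0\}$, $\exp_0(y)=y$, and $\exp_{k+1}(y)=\exp(\exp_k(y))$. The set of distributions on a finite set $\mathcal R$ is $\Delta(\mathcal R)$. Utilities and transition probabilities are extended linearly to mixed actions, and $Pw(x,a,r):=\sum_{x'}P(x'|x,a,r)w(x')$. Besides the inequalities of Azuma, Pinsker, and Ville, we use three facts.

**(F1)** [10] For a finite zero-sum stochastic game with utility $u$ and positive transition probabilities, there are a number $v$ (the long-run value), a function $w$, and stationary mixed strategies $\alpha,\nu$ such that, for all $x,a,r$,

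$$u(x,\alpha(x),r)+Pw(x,\alpha(x),r)\ \ge\ v+w(x)\ \ge\ u(x,a,\nu(x))+Pw(x,a,\nu(x)).$$

With one action per player, this is the Poisson equation of a Markov chain, and $v$ is the stationary mean of $u$.

**(F2)** Let $\tau_1\le\tau_2$ be bounded stopping times. If $\mathbb E[u_t+w(X_{t+1})\mid\mathcal F_t]\le v_t+w(X_t)$ on $\{\tau_1\le t<\tau_2\}$, then telescoping gives

$$\mathbb E\sum_{\tau_1\le t<\tau_2}(u_t-v_t)\le2\|w\|_\infty.$$

The reversed hypothesis gives the lower bound $-2\|w\|_\infty$.

**(F3)** [11] If $I=\{\nu\in\Delta(\mathcal R):M\nu=b\}$ is nonempty, there is a constant $C$ such that every $\nu\in\Delta(\mathcal R)$ lies within distance $C\|M\nu-b\|$ of $I$.

## II. Modeling using Stochastic Signaling Games

### A. Motivating Example

A tank is in a normal state $x_{\rm n}$ or an abnormal state $x_{\rm a}$. Its controller takes a benign action $a_{\rm b}$ or a malicious action $a_{\rm m}$. The defender takes the nominal reaction $r_{\rm b}$ or a countermeasure $r_{\rm m}$. Let

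$$P(x_{\rm a}|x,a,r)=0.2+0.1\cdot\mathbf 1\{a=a_{\rm m}\}-\lambda\,\mathbf 1\{r=r_{\rm m}\},\qquad0\le\lambda\le0.1.\tag{1}$$

We use the utilities of [1, Appendix A]. The attacker receives $-1$ under $r_{\rm m}$. Under $r_{\rm b}$, he receives $1$ for $a_{\rm m}$ and $0$ for $a_{\rm b}$.

When $\lambda=0$, the bluff is passive. When $\lambda>0$, the countermeasure also improves the tank's behavior, so its prolonged use reveals that the defender is aware.

### B. Modeling of Leaky Bluffing

The plant is an MDP with finite state space $\mathcal X$, finite action sets $\mathcal A$ and $\mathcal R$, transition probabilities $P(x'|x,a,r)$, and a fixed initial distribution. At time $t$, the *sender* chooses $A_t$ and the *receiver* simultaneously chooses $R_t$. As in [1], each player observes only the states and his or her own actions. The nominal actions are $a_{\rm b}$ and $r_{\rm b}$. A step with $A_t\ne a_{\rm b}$ is an *attack*.

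**Assumption 1.** We have $p:=\min P(x'|x,a,r)>0$. For every $x$, the distribution $P(\cdot|x,a_{\rm b},r_{\rm b})$ is outside the convex hull of $\{P(\cdot|x,a,r_{\rm b}):a\ne a_{\rm b}\}$.

The second condition excludes stealthy attacks, including randomized ones.

The sender is benign or malicious, and the receiver is unaware or aware. The benign sender always takes $a_{\rm b}$. The unaware receiver has no model of the attack and always takes $r_{\rm b}$. The malicious sender's strategy $\sigma$ and the aware receiver's strategy $\rho$ are arbitrary history-dependent randomized strategies. By Kuhn's theorem, these include private lotteries drawn at time zero. The strategies in [1] are pure; our impossibility results cover them, whereas our constructions use randomization.

The malicious sender assigns probability $\beta\in(0,1)$ to the unaware receiver. His odds on awareness are

$$z:=(1-\beta)/\beta.$$

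His utility is $U:\mathcal X\times\mathcal A\times\mathcal R\to[-1,1]$, normalized by $U(x,a_{\rm b},r_{\rm b})=0$. Put $U_t=U(X_t,A_t,R_t)$.

Let $\mathbb P_{\rm u}$ and $\mathbb P_{\rm a}$ be the laws when $\sigma$ faces the unaware receiver and $\rho$, respectively. Let $\mathbb P_{\rm b}$ be the law when the benign sender faces $\rho$. The attacker's gain and the expected number of false reactions at horizon $T$ are

$$G_T(\sigma,\rho):=\beta\,\mathbb E_{\rm u}\sum_{t<T}U_t+(1-\beta)\,\mathbb E_{\rm a}\sum_{t<T}U_t,\qquad F_T(\rho):=\sum_{t<T}\mathbb P_{\rm b}(R_t\ne r_{\rm b}).$$

Fix $\gamma\in(1/2,1)$ throughout.

**Definition 1 (Lifetime of a Bluff).** Given $\varepsilon>0$, a strategy $\rho$ *deters at horizon $T$* if

$$\sup_\sigma G_T(\sigma,\rho)\le\varepsilon T\quad\text{and}\quad F_T(\rho)\le T^\gamma.$$

The *lifetime* $L(n)$ is the supremum of all $N\ge n$ for which a single $\rho$ deters at every integer $T\in[n,N]$. If there is no such $N$, we set $L(n)=0$.

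One strategy must serve the whole range because the defender does not know the attacker's horizon.

Apply (F1) with $u=U$. Denote the value by $-\ell$ and the optimal strategies by $\alpha^*$ and $\nu^*$.

**Assumption 2.** $\ell>0$.

That is, a receiver who acts openly can make the attacker strictly worse off than under nominal operation.

## III. Analysis: Lifetime of a Bluff

### A. Belief Thresholds

**Definition 2 (Passive Reactions).** The set of passive mixed reactions at $x$ is the polytope

$$I(x):=\{\nu\in\Delta(\mathcal R):P(\cdot|x,a,\nu)=P(\cdot|x,a,r_{\rm b})\ \text{for all }a\in\mathcal A\}.$$

It always contains $r_{\rm b}$. For a stationary strategy $\alpha:\mathcal X\to\Delta(\mathcal A)$, let $\mu_\alpha$ be the stationary distribution of the state under $(\alpha,r_{\rm b})$. Define

$$g(\alpha):=\sum_x\mu_\alpha(x)U(x,\alpha(x),r_{\rm b}),\qquad h(\alpha):=\sum_x\mu_\alpha(x)\min_{\nu\in I(x)}U(x,\alpha(x),\nu),$$

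$$f(y):=\max_\alpha\,[g(\alpha)+y\,h(\alpha)],\qquad y\ge0.$$

Thus $f(y)$ is the attacker's best rate of gain against passive bluffing, with weight $1$ on the unaware receiver and weight $y$ on the aware one.

**Lemma 1.** Let Assumption 1 hold. Then $f(y)$ is the least $v$ for which there are a function $w$ and reactions $\nu(x)\in I(x)$ with

$$U(x,a,r_{\rm b})+yU(x,a,\nu(x))+Pw(x,a,r_{\rm b})\le v+w(x)\quad\text{for all }x,a.\tag{2}$$

The function $f$ is convex and piecewise linear, with finitely many pieces.

Let $\nu_y$ be a solution of (2) with $v=f(y)$. Define

$$\psi(y):=y+\frac{f(y)^+}{\ell},\qquad\Psi(y):=\min_{y'\ge y}\psi(y'),$$

$$z_0:=0,\qquad z_{k+1}:=\Psi(z_k),\qquad z_\infty:=\inf\{y\ge0:f(y)\le0\},\tag{3}$$

where $\inf\emptyset=\infty$. By Lemma 1, each threshold is the value of a linear program.

The function $\psi$ has a simple meaning. If aware receivers of weight $y$ stay concealed, the attacker gains at rate $f(y)$. Canceling this gain requires an additional weight $f(y)^+/\ell$ of receivers who act openly.

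**Lemma 2.** Let Assumptions 1 and 2 hold. Then $f(y)\le0$ if and only if $y\ge z_\infty$. The map $\Psi$ is continuous and nondecreasing, and $(z_k)$ is nondecreasing with limit $z_\infty$. If $z_1<z_\infty$, then $(z_k)$ is strictly increasing.

### B. Bluffing by Staged Revelation

In the following defense, a test on the states raises an alarm when the attacks become too numerous. An alarm raised at time $t$ is very unlikely to be false, so it may last exponentially long. The aware receiver privately draws a rank $J$. She reacts passively during the first $J-1$ alarms and openly during the later ones.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon>0$ and $q\in(1/2,1]$.

(i) Suppose $z\ge z_k$ with $1\le k<\infty$. There is $c>0$ such that, for every large $n$, some $\rho$ satisfies $F_T(\rho)\le1$ for all $T$ and

$$\sup_\sigma G_T(\sigma,\rho)\le\varepsilon T^q\qquad\text{for }n\le T\le\exp_k(c\,n^{2q-1}).$$

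If $z>z_k$, then $\rho$ can also be chosen so that, at each of these horizons, every best response makes at most $\varepsilon T^q$ expected attacks on the unaware receiver.

(ii) If $z\ge z_\infty$, then for every large $n$ the bounds on $F_T$ and $G_T$ can be achieved for all $T\ge n$ using only passive reactions.

### C. Calling the Bluff

To show that no defense does better, we let the attacker probe until the evidence of awareness is strong. If that evidence arrives by a deadline $S$, he withdraws. The receiver must then largely return to nominal operation, because a benign system could have produced the same $S$ observations.

**Lemma 3.** Let Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. There is a constant $C$ with the following property. For every $\rho$, there are numbers $z=m_0\ge m_1\ge\cdots\ge0$ and strategies $\sigma_0,\sigma_1,\ldots$ such that, for all $S\ge0$ and $T\ge1$,

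$$\frac{G_T(\sigma_S,\rho)}{\beta}\ \ge\ \sum_{t<T}\big[f(m_t)-\ell\,(m_S-m_t)^+\big]-3\eta T-C\sqrt T-z\,p^{-S}F_T(\rho).\tag{4}$$

The last term can be omitted when $S=0$.

Here $m_t$ is the weight of aware receivers who are still concealed at time $t$. The same sequence serves every $S$. Hence weight revealed to deter one horizon is unavailable at an exponentially longer one.

**Theorem 2.** Let Assumptions 1 and 2 hold.

(i) Suppose $z<z_{k+1}$ with $0\le k<\infty$. There are $\varepsilon_0,C,n_0>0$ such that, for every $n\ge n_0$ and every $\rho$, some integer $T\in[n,\exp_k(Cn)]$ satisfies

$$\sup_\sigma G_T(\sigma,\rho)>\varepsilon_0T\quad\text{or}\quad F_T(\rho)>T^\gamma.$$

For $k=0$, the first alternative holds at $T=n$.

(ii) If $z<z_\infty$ and $F_T(\rho)=o(T)$, then some $\sigma$ satisfies $\liminf_{T\to\infty}G_T(\sigma,\rho)/T>0$.

Theorem 1 with $q=1$ and Theorem 2(i) together prove our main result.

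**Theorem 3.** Let Assumptions 1 and 2 hold, and fix $\beta$. For every sufficiently small $\varepsilon>0$, there are $c,C>0$ such that, for all large $n$,

$$\begin{cases}L(n)=0&\text{if }z<z_1,\\[2pt]\exp_k(cn)\le L(n)\le\exp_k(Cn)&\text{if }z_k\le z<z_{k+1},\ k\ge1,\\[2pt]L(n)=\infty&\text{if }z\ge z_\infty.\end{cases}$$

By Lemma 2, these cases cover every initial belief, including the thresholds themselves.

*Remark:* The height is insensitive to the false-reaction budget. The construction spends at most one expected false reaction in total, while the impossibility result allows $T^\gamma$. Some budget is essential, however. For $z\ge z_1$, an alarm that never ends bounds the attacker's gain at all large horizons, but it punishes a benign system forever with positive probability.

## IV. Application: Limits of Asymptotic Security

We now derive the restriction on false reactions from the receiver's own incentives. Let $V(\theta,x,a,r)\in[-1,1]$ be her utility, where $\theta\in\{\theta_{\rm b},\theta_{\rm m}\}$ is the sender's type, and let $V(\theta,x,a_{\rm b},r_{\rm b})=0$. Let $\pi$ be the aware receiver's initial belief in $\theta_{\rm m}$.

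**Assumption 3.** There is $\kappa\in(0,1]$ such that $\pi<\kappa^2(1-\pi)$ and, for all $x$ and $r\ne r_{\rm b}$,

$$V(\theta_{\rm b},x,a_{\rm b},r)\le-\kappa,\qquad U(x,a_{\rm b},r)\le-\kappa.$$

In [1, Appendix A], the receiver earns one unit for guessing the sender's type. After normalization, that example satisfies Assumption 3 with $\kappa=1$ under the condition $\pi<1/2$ imposed there.

**Definition 3 (Benign Near-equilibria).** A profile $(\sigma,\rho)$ is a *benign near-equilibrium at horizon $T$* if both of the following hold:

- The expected number of attacks before $T$ is at most $T^\gamma$ against each receiver type.
- Neither the malicious sender nor the aware receiver can increase his or her expected total utility by more than $T^\gamma$.

For the infinite horizon, we follow [1]. Utilities are limits of expected averages. A perfect Bayesian equilibrium (PBE) is optimal for both players after every history, under Bayesian beliefs. We require the limits to exist for the profile itself; deviations may be evaluated by either lower or upper limits. A profile is *asymptotically benign* if, against each receiver type, there are almost surely finitely many attacks.

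**Theorem 4.** Let Assumptions 1–3 hold.

(i) Suppose $z_k\le z<z_{k+1}$ with $k\ge1$. Let $N(n)$ be the largest $N$ for which one profile is a benign near-equilibrium at every $T\in[n,N]$. There are $c,C>0$ such that, for large $n$,

$$\exp_k(c\,n^{2\gamma-1})\le N(n)\le\exp_k(Cn).$$

(ii) An asymptotically benign PBE exists if and only if $z\ge z_\infty$. If $z<z_\infty$, there is not even an asymptotically benign Nash equilibrium.

The threshold $z_\infty$ involves only passive reactions. Under these assumptions, leaking countermeasures therefore do not enlarge the set of beliefs $\beta\in(0,1)$ that support an asymptotically benign equilibrium, however severe those countermeasures are.

## V. Example

### A. The Tank

Consider (1). Assumption 1 holds, and $\ell=1$.

If $\lambda=0$, every reaction is passive. Then $f(y)=1-y$ and $z_1=z_\infty=1$. If $\lambda>0$, then $I(x)=\{r_{\rm b}\}$, and

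$$f(y)=1+y,\qquad z_{k+1}=2z_k+1,\qquad z_k=2^k-1,\qquad z_\infty=\infty.$$

Theorem 3 gives the following lifetimes.

| Belief in unawareness | $\lambda=0$ | Any $\lambda\in(0,0.1]$ |
|---|---|---|
| $1/2<\beta<1$ | $0$ | $0$ |
| $1/4<\beta\le1/2$ | $\infty$ | $\exp(\Theta(n))$ |
| $1/8<\beta\le1/4$ | $\infty$ | $\exp(\exp(\Theta(n)))$ |
| $2^{-k-1}<\beta\le2^{-k}$ | $\infty$ | $\exp_k(\Theta(n))$ |

Each halving of $\beta$ adds exactly one exponential.

Now give the receiver the guessing utility, with $\pi<1/2$. For $\lambda=0$, an asymptotically benign PBE exists precisely when $\beta\le1/2$. For $\lambda>0$, none exists for any $\beta\in(0,1)$. With any positive leak, the conclusion of [1, Theorem 4] can therefore hold in this game only vacuously.

### B. Growth of the Height in General Plants

Suppose $z_\infty=\infty$. By Lemma 1, $f(y)=f_1y+f_0$ for large $y$, where either $f_1>0$, or $f_1=0<f_0$. The recursion (3) is eventually $z_{k+1}=(1+f_1/\ell)z_k+f_0/\ell$. Solving it shows that, as $\beta\to0$, the height in Theorem 3 is

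$$k=\frac{\log(1/\beta)}{\log(1+f_1/\ell)}+O(1)\quad\text{if }f_1>0,\qquad k=\frac{\ell}{f_0\beta}+O(1)\quad\text{if }f_1=0.$$

## VI. Conclusion

For finite plants with positive transitions, no stealthy attack, and costly detection, we have determined the lifetime of a bluff up to a constant in the innermost exponent. When the lifetime is finite and nonzero, it is a tower of exponentials whose height is given by (3). Under an additional assumption on the utilities and the prior, the same hierarchy governs approximate equilibria, and its limit is the exact threshold for the existence of an asymptotically benign equilibrium.

We have not determined whether equilibria that are not benign exist below that threshold. Plants with irreversible reactions, such as a permanent shutdown, violate Assumption 1 and also remain to be studied.

## Appendix: Proofs of Propositions

Constants denoted by $C$ may depend on the game, on $\beta$, $\gamma$, and $k$, and on the auxiliary parameters. They never depend on $n$, $S$, $T$, $\sigma$, or $\rho$.

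### Proof of Lemma 1

Apply (F1) to the game in which the receiver's actions at $x$ are the vertices of $I(x)$ and the utility is $U(x,a,r_{\rm b})+yU(x,a,\nu)$. Its transitions are $P(\cdot|x,a,r_{\rm b})$.

The right inequality of (F1) is (2). Averaging the left inequality over $\mu_\alpha$, with the minimizing reaction at each state, gives $v\le g(\alpha)+yh(\alpha)\le f(y)$. Conversely, averaging any solution of (2) over an arbitrary $\alpha'$ and $\mu_{\alpha'}$ gives $g(\alpha')+yh(\alpha')\le v$. Hence the least feasible $v$ is $f(y)$.

The constraints are linear in $(y,v,w,y\nu)$. The epigraph of $f$ is therefore a projection of a polyhedron, and so is itself a polyhedron. ∎

### Proof of Lemma 2

Since $r_{\rm b}\in I(x)$, we have $h\le g$. If $f(y)\le0$, then $(1+y)h(\alpha)\le0$ for every $\alpha$, so $f(y')\le0$ for all $y'\ge y$. Together with continuity, this proves the first claim.

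The function $\psi$ is convex, and $\psi(y)\ge y$ with equality exactly when $y\ge z_\infty$. Let $y^\circ$ minimize $\psi$ on $[0,\infty)$. Then $\Psi(y)=\psi(\max\{y,y^\circ\})$, which is continuous, convex, and nondecreasing. Also, $\Psi(y)\ge y$ with equality exactly when $y\ge z_\infty$.

It follows that $z_k\le z_{k+1}\le z_\infty$. A finite limit of $(z_k)$ is a fixed point of $\Psi$, so the limit is $z_\infty$.

If $z_1<z_\infty$, then $\Psi(z_1)>z_1=\Psi(0)$, and convexity makes $\Psi$ strictly increasing on $[z_1,\infty)$. Induction gives $z_k<z_{k+1}<z_\infty$. ∎

### Proof of Theorem 1

*Step 1: The alarms.* By Assumption 1 and strict separation, there is a function $s$ on $\mathcal X^2$ such that

$$\sum_{x'}P(x'|x,a,r_{\rm b})s(x,x')\ \begin{cases}=0&\text{if }a=a_{\rm b},\\\ge1&\text{otherwise.}\end{cases}$$

Let $B\ge1$ bound $|s|$. Take $\delta\in(0,1)$, to be chosen later, and put

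$$\omega=2q-1,\qquad c_1=\frac{\delta^2}{4B^2},\qquad\bar t=\max\{t,n\},\qquad e(t)=\lceil\exp(c_1\bar t^{\,\omega})\rceil.$$

For large $n$, we have $e(t)\ge2\bar t$ for every $t$.

Set $Z_0=0$. If no alarm is running at time $t$ and $Z_t\ge\delta\bar t^{\,q}$, an alarm starts and occupies the steps $t,\ldots,e(t)-1$. All other steps are *quiet*. In a quiet step, the receiver takes $r_{\rm b}$ and sets $Z_{t+1}=Z_t+s(X_t,X_{t+1})$. During alarms, $Z$ is unchanged. The alarms are thus functions of the state history alone.

*Step 2: False reactions.* Under $\mathbb P_{\rm b}$, the process $Z$ is a martingale with increments bounded by $B$. By Azuma's inequality, an alarm starts at $t$ with probability at most $\exp(-2c_1\bar t^{\,\omega})$. For large $n$, this gives

$$F_T\le\sum_{t\ge0}e(t)\exp(-2c_1\bar t^{\,\omega})\le2\sum_{t\ge0}\exp(-c_1\bar t^{\,\omega})\le1.$$

*Step 3: Quiet steps.* Let $T\ge n$. Considering the last quiet step before $T$ shows that $Z_T\le\delta T^q+B$ on every path. Against either receiver type and for every $\sigma$, we obtain

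$$\mathbb E\,\#\{t<T:t\text{ is quiet and }A_t\ne a_{\rm b}\}\le\mathbb EZ_T\le\delta T^q+B.\tag{5}$$

Since $U(x,a_{\rm b},r_{\rm b})=0$, quiet steps contribute at most $\delta T^q+B$ to $G_T$.

*Step 4: The ranks.* For $\zeta\ge0$, let $\tilde z_0=0$ and $\tilde z_{i+1}=\Psi(\tilde z_i)+\zeta$. Choose $\zeta$ with $\tilde z_k\le z$. The choice $\zeta=0$ works, and continuity permits $\zeta>0$ when $z>z_k$.

Put $y_0=z$. For $1\le j\le k$, let $y_j$ minimize $\psi$ on $[\tilde z_{k-j},\infty)$. Then $\psi(y_j)+\zeta=\tilde z_{k-j+1}\le y_{j-1}$. Hence $y_j\le y_{j-1}$ and

$$f(y_j)-\ell(y_{j-1}-y_j)\le-\ell\zeta.\tag{6}$$

The aware receiver draws $J=j$ with probability $(y_{j-1}-y_j)/z$ for $j\le k$, and $J=k+1$ with probability $y_k/z$. In the $j$th alarm, $j\le k$, she plays $\nu^*$ if $J\le j$ and $\nu_{y_j}$ if $J>j$, with fresh randomness at every step. After the $k$th alarm she always takes $r_{\rm b}$.

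*Step 5: Gains during alarms.* Fix $\sigma$ and $j\le k$. Let $D_j$ be the number of steps before $T$ that belong to the $j$th alarm. It is determined by the starting time of that alarm. We split the alarm's contribution to $G_T/\beta$ into three parts.

- The ranks $J>j$ have total weight $y_j$, and they use only passive reactions through the end of this alarm. Up to that time, the states and the sender's actions therefore have the same law as under $\mathbb P_{\rm u}$. By (2) and (F2), these ranks and the unaware receiver together contribute at most $f(y_j)\mathbb E_{\rm u}D_j+C$.
- The rank $J=j$ is passive until the alarm starts, so $D_j$ again has the same law as under $\mathbb P_{\rm u}$. By (F1) and (F2), it contributes at most $-\ell(y_{j-1}-y_j)\mathbb E_{\rm u}D_j+C$.
- The ranks $J<j$ play $\nu^*$ throughout the alarm and contribute at most $C$.

By (6), the sum is at most $-\ell\zeta\,\mathbb E_{\rm u}D_j+C$.

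*Step 6: The range of horizons.* Let $E_0=n$ and $E_j=\exp(c_1E_{j-1}^\omega)$. By induction, an alarm numbered $j+1$ cannot start before $E_j$ for $j\ge1$. For $n\le T\le E_k$, Steps 3 and 5 thus cover every step before $T$, and

$$G_T\le\delta T^q+C-\beta\ell\zeta\sum_{j\le k}\mathbb E_{\rm u}D_j.\tag{7}$$

With $\delta\le\varepsilon/2$ and large $n$, this is at most $\varepsilon T^q$.

Put $W_j=(c_1\omega/2)E_j^\omega$. Then $W_j=(c_1\omega/2)e^{2W_{j-1}}\ge e^{W_{j-1}}$ for large $n$. Consequently,

$$E_k\ge W_k\ge\exp_k\big((c_1\omega/2)\,n^\omega\big).$$

Suppose now that $\zeta>0$. Imitating the benign sender yields at least $-F_T\ge-1$, so every best response has $G_T\ge-1$. By (5) and (7), it makes at most $\delta(1+1/(\beta\ell\zeta))T^q+C$ expected attacks under $\mathbb P_{\rm u}$. Since $\zeta$ does not depend on $\delta$, a small $\delta$ completes the proof of (i).

*Step 7: The passive case.* If $z\ge z_\infty$, let the receiver play $\nu_z$ in every alarm, with no limit on their number. Since $f(z)\le0$, each alarm contributes at most $C$ by (2) and (F2). Since $e(t)\ge2\bar t$, at most $1+\log_2T$ alarms start before $T$. Hence $G_T\le\delta T^q+C(1+\log T)$, which proves (ii). ∎

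### Proof of Lemma 3

*Step 1: The strategies.* The functions $g$ and $h$ are continuous, and $|h|\le1$. We can therefore partition $[0,z]$ into finitely many intervals and assign to each a fully mixed stationary strategy $\alpha$ such that $g(\alpha)+yh(\alpha)\ge f(y)-\eta$ throughout the interval. Let $\xi>0$ be the smallest action probability in these strategies. These choices do not depend on $\rho$.

Let $H_t=(X_{0:t},A_{0:t-1})$ be the sender's history, and let $\bar\nu_t$ be the conditional law of $R_t$ given $H_t$ under $\mathbb P_{\rm a}$. As a function of $H_t$, it does not depend on the sender's strategy, whose factors cancel in Bayes' rule. Define

$$\Lambda_t=\prod_{i<t}\frac{P(X_{i+1}|X_i,A_i,\bar\nu_i)}{P(X_{i+1}|X_i,A_i,r_{\rm b})},\qquad\tau=\inf\{t:\Lambda_t\ge1/\eta\},\qquad m_t=z\,\mathbb P_{\rm a}(\tau>t).$$

At a time $t<\tau$, the sender uses the strategy $\alpha_t$ assigned to the interval containing $m_t$. This is well defined recursively, because $m_t$ depends only on $\alpha_0,\ldots,\alpha_{t-1}$. We have $\tau\ge1$ and $m_0=z$. Since $(m_t)$ is deterministic and nonincreasing, $\alpha_t$ changes at most $C$ times.

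From time $\tau$ on, $\sigma_S$ plays $a_{\rm b}$ if $\tau\le S$ and $\alpha^*$ if $\tau>S$. The sequence $(m_t)$ does not depend on $S$.

*Step 2: The unaware receiver.* Under $\mathbb P_{\rm u}$, $\Lambda$ is a nonnegative martingale with mean one. Ville's inequality gives $\mathbb P_{\rm u}(\tau<\infty)\le\eta$. Apply the Poisson equation and (F2), stopped at $\tau$, on each time interval where $\alpha_t$ is constant. This yields

$$\mathbb E_{\rm u}\sum_{t<T}U_t\ge\sum_{t<T}\mathbb P_{\rm u}(\tau>t)g(\alpha_t)-C-\eta T\ge\sum_{t<T}g(\alpha_t)-2\eta T-C.\tag{8}$$

*Step 3: The aware receiver before $\tau$.* Put

$$d_t=\max_a\|P(\cdot|X_t,a,\bar\nu_t)-P(\cdot|X_t,a,r_{\rm b})\|_1.$$

On $\{t<\tau\}$, Pinsker's inequality gives $\mathbb E_{\rm a}[\log(\Lambda_{t+1}/\Lambda_t)\mid H_t]\ge\xi d_t^2/2$. Also, $\Lambda_{\tau\wedge T}\le1/(\eta p)$. Summing and applying the Cauchy–Schwarz inequality, we obtain

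$$\mathbb E_{\rm a}\sum_{t<\tau\wedge T}d_t^2\le\frac2\xi\log\frac1{\eta p},\qquad\mathbb E_{\rm a}\sum_{t<\tau\wedge T}d_t\le C\sqrt T.\tag{9}$$

For each of our finitely many strategies $\alpha$, let $w_\alpha$ solve the Poisson equation

$$\min_{\nu\in I(x)}U(x,\alpha(x),\nu)+Pw_\alpha(x,\alpha(x),r_{\rm b})=h(\alpha)+w_\alpha(x).$$

By (F3), $\bar\nu_t$ is within $Cd_t$ of $I(X_t)$. On $\{t<\tau\}$, it follows that

$$\mathbb E_{\rm a}[U_t+w_{\alpha_t}(X_{t+1})\mid H_t]\ge h(\alpha_t)+w_{\alpha_t}(X_t)-Cd_t.$$

Using (F2) on each interval where $\alpha_t$ is constant, and then (9), gives

$$z\,\mathbb E_{\rm a}\sum_{t<\tau\wedge T}U_t\ge\sum_{t<T}m_th(\alpha_t)-C\sqrt T.\tag{10}$$

*Step 4: Revelation after the deadline.* We have $z\,\mathbb P_{\rm a}(S<\tau\le t)=(m_S-m_t)^+$. The guarantee of $\alpha^*$ in (F1), together with (F2), gives

$$z\,\mathbb E_{\rm a}\sum_{t<T}\mathbf 1\{S<\tau\le t\}U_t\ge-\ell\sum_{t<T}(m_S-m_t)^+-C.\tag{11}$$

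*Step 5: Revelation by the deadline.* On $\{\tau\le S\wedge t\}$, we have $U_t\ge-\mathbf 1\{R_t\ne r_{\rm b}\}$, and all actions from time $S$ on are benign.

The probability of a path $(x_{0:t},a_{0:t-1},r_{0:t})$ is a product of the initial probability and the sender, receiver, and transition factors. For a path in this event, replace $a_i$ by $a_{\rm b}$ in every transition factor. At most $S$ factors change, and each original factor is at most $1/p$ times its replacement. The receiver's factors do not involve the sender's actions. For fixed $x_{0:t}$, the products of the sender's factors sum to at most one over $a_{0:t-1}$. Therefore

$$\mathbb P_{\rm a}(\tau\le S\wedge t,\ R_t\ne r_{\rm b})\le p^{-S}\,\mathbb P_{\rm b}(R_t\ne r_{\rm b}).$$

These steps contribute at least $-zp^{-S}F_T$ to $G_T/\beta$. For $S=0$, the event is empty.

Adding this contribution to (8), (10), and (11), and using $g(\alpha_t)+m_th(\alpha_t)\ge f(m_t)-\eta$, proves (4). ∎

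### Proof of Theorem 2

In both parts $z<z_\infty$, so $f>0$ on $[0,z]$.

(i) Let $\Psi_\eta(y)=(\Psi(y)-12\eta/\ell)^+$. As $\eta\to0$, its $(k+1)$-fold iterate at zero tends to $z_{k+1}$. Fix $\eta$ such that this iterate exceeds $z$, and set $\varepsilon_0=\beta\eta$. Define

$$T_0=0,\qquad T_1=n,\qquad T_{j+1}=\lceil\exp(C_1T_j)\rceil\ \ (j\ge1),\qquad C_1=\frac{1+\log(1/p)}{1-\gamma}.$$

Suppose that both alternatives fail at each of $T_1,\ldots,T_{k+1}$. Fix $1\le j\le k+1$, and apply Lemma 3 with $S=T_{j-1}$ and $T=T_j$.

For large $n$, we have $S\le T/2$ and $C\sqrt T\le\eta T$. If $j=1$, the last term of (4) is absent. If $j\ge2$, then

$$zp^{-S}F_T\le zp^{-S}T^\gamma\le ze^{-S}T\le\eta T.$$

The summands of (4) with $t<S$ are positive, and $G_T/\beta\le\eta T$. Hence

$$\sum_{S\le t<T}\big[f(m_t)-\ell(m_S-m_t)\big]\le6\eta T.$$

Some $t\in[S,T)$ thus has a summand at most $12\eta$, which means that $m_S\ge\psi(m_t)-12\eta/\ell$. Since $m_t\ge m_T$ and $m_S\ge0$, we conclude that

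$$m_{T_{j-1}}\ge\Psi_\eta(m_{T_j}).$$

Iterating from $m_{T_{k+1}}\ge0$ gives $z=m_0\ge\Psi_\eta^{k+1}(0)>z$, a contradiction. For $k=0$, we used only $T=n$ and no bound on $F_T$.

It remains to bound $T_{k+1}$. Put $W_j=2C_1T_j$. For large $n$ and $j\ge1$, we have $W_{j+1}\le4C_1e^{W_j/2}\le e^{W_j}$. Hence $T_{k+1}\le\exp_k(2C_1n)$.

(ii) Choose $\eta\in(0,1)$ with $4\eta<\min_{[0,z]}f$. Since $(m_t)$ converges, there is $S$ such that $\ell(m_S-m_t)^+\le\eta$ for all $t$. For this fixed $S$, (4) gives

$$\liminf_{T\to\infty}\frac{G_T(\sigma_S,\rho)}{\beta T}\ge\min_{[0,z]}f-4\eta>0.\qquad\blacksquare$$

### Proof of Theorem 4

Fix $(\sigma,\rho)$. Let $K_T$ be the larger of the expected numbers of attacks before $T$ against the two receiver types, and let $M_T=\sum_{t<T}\mathbb P_{\rm a}(R_t\ne r_{\rm b})$. Let $V_T$ be the aware receiver's expected total utility. Assumption 3 gives

$$V_T\le-(1-\pi)\kappa F_T+\pi(M_T+K_T),\qquad G_T\le-(1-\beta)\kappa M_T+2K_T.\tag{12}$$

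We compare these with two deviations. A receiver who always takes $r_{\rm b}$ acts like the unaware type and obtains at least $-\pi K_T$. A sender who always takes $a_{\rm b}$ obtains at least $-(1-\beta)F_T$.

*Upper bound in (i).* At a benign near-equilibrium, (12) and these deviations imply

$$(1-\pi)\kappa F_T\le\pi M_T+CT^\gamma,\qquad\kappa M_T\le F_T+CT^\gamma.$$

Since $(1-\pi)\kappa^2>\pi$, we obtain $F_T\le CT^\gamma$. Moreover, $\sup_{\sigma'}G_T(\sigma',\rho)\le3T^\gamma$. Theorem 2(i), applied with any $\gamma'\in(\gamma,1)$ in place of $\gamma$, gives the upper bound.

*Lower bound in (i).* Let $\sigma$ always take $a_{\rm b}$, and take $\rho$ from Theorem 1(i) with $q=\gamma$ and $\varepsilon=1/2$. The sender can gain at most $T^\gamma/2+1$.

Both sender types behave identically, so the receiver's belief remains $\pi$ whatever she does. Each non-nominal reaction then has expected utility at most $\pi-(1-\pi)\kappa<0$. Her optimal total utility is zero, and $\rho$ gives her at least $-F_T\ge-1$. For large $n$, the profile is thus a benign near-equilibrium throughout the stated range.

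*Necessity in (ii).* Suppose $(\sigma,\rho)$ is an asymptotically benign Nash equilibrium. Bounded convergence gives $K_T=o(T)$. Let $\bar F$ and $\bar M$ be the upper limits of $F_T/T$ and $M_T/T$. The equilibrium averages converge, so (12) and the two deviations give

$$(1-\pi)\kappa\bar F\le\pi\bar M,\qquad\kappa\bar M\le\bar F.$$

Hence $\bar F=0$. By (12), the sender's equilibrium utility is nonpositive. If $z<z_\infty$, Theorem 2(ii) supplies a profitable deviation, a contradiction.

This argument also covers the convention of [1], where strategies are pure and all limits are assumed to exist. The two deviations above are pure. By Kuhn's theorem and Fatou's lemma, the deviation from Theorem 2(ii) has a pure component with positive upper limit.

*Sufficiency in (ii).* Let $\sigma$ always take $a_{\rm b}$, and take $\rho$ from Theorem 1(ii) with $q=3/4$. The strategy $\rho$ depends only on the states and is passive under every action of the sender. After every history, the beliefs about the types therefore remain $\pi$ and $\beta$.

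Fix a history ending at time $t_0$. Any running alarm ends at a finite time. Under benign continuation, Azuma's inequality for $Z_t-Z_{t_0}$ bounds the probability that an alarm starts at a large time $t$ by $\exp(-\tfrac32c_1t^{1/2})$. The expected number of further alarm steps is thus finite, and both continuation utilities are zero.

The receiver cannot obtain more than zero, as shown in part (i). For any sender deviation, Steps 3 and 7 in the proof of Theorem 1 apply from $t_0$, with an additive constant depending on the history. His total gain is $O(T^{3/4})$, so his average gain has nonpositive upper limit. The profile is an asymptotically benign PBE. ∎
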